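\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Convergence of Geometry-Aware Clipping\\ with Unknown Gradient Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GeoClip privatizes a stochastic gradient by clipping it to an ellipsoid and adding Gaussian noise of the same shape. Its convergence theorem assumes bounded gradients, and the parameters that optimize it depend on the true gradient mean and covariance. We ask how many such releases, at noise level $\sigma\ge1$, are needed to find an $\alpha$-stationary point of an $L$-smooth loss on $\R^d$ with initial gap $\Delta$, when gradients may be unbounded and their covariance is dominated by an unknown matrix $\Sigma$. Let $K=L\Delta/\alpha^2$ and $R=\max\{1,(\Tr\Sigma^{1/2})^4/\alpha^4\}$. The worst-case guarantee of isotropic clipping is the product $\sigma^2KdR$. We show that $\tilde O(\sigma^2(Kd+KR+dR))$ releases suffice. In our full bound the coefficient of $\alpha^{-6}$ depends on $\Sigma$ only through its trace, and is smaller by a factor of up to $d$ than what existing theorems give even when $\Sigma$ is known. We also prove that $\sigma^2(Kd+KR+dR)$ is optimal: up to logarithms when $d$ exceeds $K$ by a logarithmic factor, and up to a further factor $K^\zeta$ when $d$ similarly exceeds $K^\zeta$, for any fixed $\zeta>0$.
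\end{abstract}

\section{Introduction}

Training with differential privacy (DP)~\cite{dwork} usually relies on DP-SGD~\cite{abadi}, in which every per-sample gradient is clipped before noise is added. The clipping region governs two errors at once. A small region biases the update, and a large one calls for more noise.

A line of work therefore fits the region to the gradients, by adapting its radius~\cite{andrew} or its extent along each coordinate~\cite{adaclip}. GeoClip, due to Gilani, Tasnim, Sankar and Kosut~\cite{geoclip}, allows an arbitrary ellipsoid. Its main theorem bounds the stationarity error for bounded gradients, and a second theorem finds the best ellipsoid for that bound. Xu et al.~\cite{xu} recently proved a related guarantee without a gradient bound. In both papers the optimal ellipsoid is a function of moments that the algorithm does not have, and the practical estimates are not shown to achieve the optimized rate. Isotropic clipping needs no such knowledge~\cite{koloskova}, but its noise is multiplied by the dimension at every step.

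Other ways to exploit anisotropy use known moment bounds or a subspace estimated from public data~\cite{asi,zhou,kairouz}. For a single Gaussian mean, the cost of privacy is governed by $\Tr\Sigma^{1/2}$ when the covariance $\Sigma$ is known~\cite{plan,dagan}, and it can depend on the dimension when $\Sigma$ is unknown~\cite{gaucher}. Optimization estimates many related means. This raises the question of how often the price of an unknown covariance has to be paid. We show that it is paid essentially once.

Our contributions are as follows.
\begin{enumerate}
\item We give an algorithm that sees the data only through GeoClip releases. It needs no gradient bound, no public data and no knowledge of the mean or covariance. Its leading term improves on those of~\cite{geoclip,xu}, even if they are given the true moments (Theorem~\ref{thm:upper}).
\item We prove lower bounds for all algorithms built from such releases (Theorem~\ref{thm:lower}). In high dimension this determines the minimax complexity up to logarithms, and the dependence on the accuracy is $\alpha^{-4}$ in place of $\alpha^{-6}$ (Corollary~\ref{cor}).
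\item Unlike~\cite{geoclip}, we assume that one unknown matrix dominates the covariance at all points. We show that some such condition is needed. Without it, the isotropic rate is nearly optimal even when every covariance has rank one (Theorem~\ref{thm:lower}(d)).
\end{enumerate}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\Ball$ for the unit ball, and $\clip(x)=x/\max(1,\|x\|)$. Sums of sets are Minkowski sums. The letters $c,C$ denote positive constants that may change between lines and are absolute unless stated otherwise. The notation $\tilde O$ hides powers of $\log(KV/\alpha^2)$, with $K$ and $V$ defined below.

\section{General Framework}

Let $f=\frac1N\sum_{k=1}^Nf_k$ with differentiable $f_k:\R^d\to\R$. In a \emph{release}, the algorithm chooses a point $\theta$, a reference point $a$ and a matrix $M\in\R^{d\times d}$, using only earlier releases and its own randomness. A fresh uniform index $k$ is drawn and kept hidden, and the algorithm receives
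\begin{align}
\tilde\omega=\clip\big(M(g-a)\big)+Z,\qquad g=\nabla f_k(\theta),\quad Z\sim\mathcal N(0,\sigma^2I_d).
\end{align}
If $M$ is invertible, we put $\tilde g=a+M^{-1}\tilde\omega$. GeoClip with batch size one makes one release per iteration and sets $\theta\gets\theta-\eta\tilde g$. We keep its mechanism and change how the releases are used.

\begin{remark}
A release is a subsampled Gaussian mechanism applied to a vector of norm at most one, whatever $(\theta,a,M)$ is. The privacy accounting for $T$ iterations of GeoClip therefore applies to any algorithm that makes at most $T$ releases on every dataset. In this sense $T$ is the privacy cost.
\end{remark}

\begin{assumption}\label{ass}
The gradient $\nabla f$ is $L$-Lipschitz, $f(\theta_0)-\inf f\le\Delta$, and there is a matrix $\Sigma$ such that
\[
\Cov_k(\nabla f_k(\theta))\preceq\Sigma\ \text{ for all }\theta,\qquad \Tr\Sigma\le V,\qquad\Tr\Sigma^{1/2}\le S.
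\]
\end{assumption}

The algorithm knows the numbers $L,\Delta,V,S$ but not $\Sigma$. For binary logistic regression, for example, $\Sigma$ can be the second-moment matrix of the features. For a target accuracy $\alpha$, let
\[
K=L\Delta/\alpha^2,\qquad R=S^4/\alpha^4 .
\]
Throughout, $\sigma\ge1$, $K\ge2$ and $\alpha^2\le V\le S^2\le dV$. These are normalizations: the algorithm can add noise or enlarge its bounds, and $\Tr\Sigma\le(\Tr\Sigma^{1/2})^2\le d\Tr\Sigma$.

\begin{theorem}[Convergence with unknown covariance]\label{thm:upper}
There is an algorithm that makes at most
\begin{align}
T=\sigma^2\cdot\tilde O\Bigg(
\underbrace{\frac{KV^2}{\alpha^4}}_{\text{Bias correction}}
+\underbrace{K\Big(d+\frac{S^2}{\alpha^2}\Big)}_{\text{Mean tracking}}
+\underbrace{\frac{dV^2}{\alpha^4}+d\min\Big\{d,\frac{S^2}{\alpha^2}\Big\}^2}_{\text{One-time adaptation}}\Bigg)\label{eq:main}
\end{align}
releases on every dataset and, under Assumption~\ref{ass}, outputs $\hat\theta$ with $\E\|\nabla f(\hat\theta)\|^2\le\alpha^2$. In particular, $T=\tilde O(\sigma^2(Kd+KR+dR))$.
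\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\begin{remark}[Comparison with earlier bounds]
Suppose that the covariance equals $\Sigma$ everywhere, $V=\Tr\Sigma$, $S=\Tr\Sigma^{1/2}$ and $\|\nabla f_k\|\le G$. The bound of~\cite[Theorem 1]{geoclip} on the average squared gradient norm is at least
\[
\frac{\Delta}{\eta T}+\frac{L\eta\sigma^2}{2}\,\overline{\Tr(M_t^\top M_t)^{-1}}+G^2\,\overline{\Tr(M_t^\top M_t\Sigma)},
\]
where bars denote expected time averages. By Cauchy--Schwarz, the two averages have product at least $S^2$. By the AM--GM inequality, no choice of $\eta,a_t,M_t$ makes that theorem certify accuracy $\alpha$ with fewer than $\sigma^2L\Delta S^2G^2/\alpha^6$ releases. The clipping term of~\cite{xu} is at least $\|(M_t^\top M_t)^{-1}\|\,[\Tr(M_t^\top M_t\Sigma)]^2\ge V\Tr(M_t^\top M_t\Sigma)$, so at best it replaces $S^2G^2$ by $S^2V$.

The only $\alpha^{-6}$ term in~\eqref{eq:main} is $\sigma^2L\Delta V^2/\alpha^6$, and the others grow at most as $\alpha^{-4}$. Up to logarithms, the gain in this term over both results is at least $S^2/V\in[1,d]$. For eigenvalues $\lambda_i=1/i$, the ratio $S^2/V$ is of order $d/\log d$.

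Isotropic clipping at radius $r$ has bias of order $V/r$ and noise variance $\sigma^2dr^2$, which leads to $O(\sigma^2KdV^2/\alpha^4)$ releases~\cite{koloskova}. In~\eqref{eq:main}, the factor $Kd$ in front of $V^2/\alpha^4$ has become $K+d$.
\end{remark}

It is natural to ask whether the remaining dependence on $d$ can be removed. The next result shows that it cannot.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\Lambda=\log(\sigma dKV/\alpha^2)$ and $\zeta\in(0,1)$. Suppose an algorithm makes at most $T$ releases and achieves $\E\|\nabla f(\hat\theta)\|^2\le\alpha^2$ whenever Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] If $d\ge C$, then $T\ge c\,\sigma^2dV^2/\alpha^4$.
\item[(b)] If $d\ge CK\Lambda$, then $T\ge c\,\sigma^2Kd$.
\item[(c)] If $d\ge C_\zeta K^\zeta\Lambda$, then $T\ge c_\zeta\,\sigma^2K^{1-\zeta}\big(d+V^2/(\alpha^4\Lambda^3)\big)$.
\item[(d)] Replace the existence of $\Sigma$ in Assumption~\ref{ass} by the condition that each $\Cov_k(\nabla f_k(\theta))$ has rank at most one and trace at most $V$. If $d\ge C_\zeta K^\zeta\Lambda$, then $T\ge c_\zeta\,\sigma^2K^{1-\zeta}dV^2/\alpha^4$.
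\end{enumerate}
\end{theorem}

When $V=S^2$, the condition on $\Tr\Sigma$ is redundant, and the two theorems give the following.

\begin{corollary}\label{cor}
For the class defined by $L,\Delta$ and $\Tr\Sigma^{1/2}\le S$, and for $d\ge CK\Lambda$, the minimax number of releases is
\[
\tilde\Theta\Big(\sigma^2d\Big(\frac{L\Delta}{\alpha^2}+\frac{S^4}{\alpha^4}\Big)\Big).
\]
For $d\ge C_\zeta K^\zeta\Lambda$, it equals $\sigma^2(Kd+KR+dR)$ up to a factor $C_\zeta K^\zeta\Lambda^{O(1)}$.
\end{corollary}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The proof builds on the hidden chain of Carmon et al.~\cite{carmon}, the rarely informative gradients of Arjevani et al.~\cite{arjevani}, and the contraction of rare events under local privacy~\cite{djw}. Menart and Nikolov~\cite{menart} charge for the information in each hidden direction in convex optimization with private oracles. Recursive low-dimensional instances for exact oracles appear in~\cite{seven,fixed}. Our instance is self-contained, and is designed so that every step also costs many noisy releases.

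\section{Algorithm Overview}

Algorithm~\ref{alg} describes one attempt. We run $\ell$ independent attempts and output the first point returned, or $\theta_0$ if there is none. An attempt is aborted if it would exceed the release budget computed in Appendix~\ref{app:upper}.

\textbf{Parameters.} Let $J$ be the least positive integer with $2^J\ge64J\sqrt V/\alpha$, and let $\tau=\alpha/(64J)$. Then $\sqrt V/\tau\le2^J\le2\sqrt V/\tau$. Set
\begin{gather*}
\gamma=10^{-6},\quad \nu=\sigma^2J^2d,\quad r_j=2^{j+1}\sqrt{5V},\quad \Gamma=6\cdot10^4\gamma^{-2}(S^2+d\tau^2),\\
Q=\big\lceil256JK+J\min\{d,9V/\tau^2\}\big\rceil,\qquad \ell=\lceil C\log Q\rceil .
\end{gather*}
Let $n$ be the least multiple of $2Q$ that is at least $\nu\min\{d,S^2/\tau^2\}^2$.

\textbf{Estimates.} If a random vector has total variance at most a known number $W$, then from $O(\ell\lceil W/\tau^2\rceil)$ independent copies the median-of-means method finds a point within $\tau$ of its mean with probability at least $1-e^{-\ell}$~\cite{hsu}. To \emph{estimate} a quantity means to apply this method to fresh releases. The accuracy is $\tau$ unless another is stated.

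\textbf{Tracking the center.} The reference point $a$ is refreshed by clipping around its previous value, as in~\cite{coinpress,karimireddy}. We allow a constant fraction of the gradients to be clipped. This is cheap and leaves a large bias, but up to $O(\tau)$ the bias lies in the fixed ellipsoid $\cE=\Sigma^{1/2}\Ball$.

\textbf{Correcting the bias in learned subspaces.} Let $\mu_0=a$, let $\mu_j=\E\tilde g$ for a release at $(\theta,a,I_d/r_j)$, and let $\delta_j=\mu_j-\mu_{j-1}$ for $1\le j\le J$. As in multilevel Monte Carlo~\cite{giles}, we use the sum $\mu_J=a+\sum_j\delta_j$, which is close to $\nabla f(\theta)$. Estimating one coordinate of $\delta_j$ costs about $\sigma^24^jV/\tau^2$ releases. However, $\delta_j$ lies near $3\cdot2^{-j}\cE$, so only $O(V/(4^j\tau^2))$ directions ever matter, and the factors $4^j$ cancel. We store these directions in a subspace $U_j$ with orthogonal projection $P_j$. A full-dimensional estimate is made only when the proposed direction fails a one-dimensional descent test. It then either enlarges some $U_j$ or certifies stationarity.

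\textbf{Shaping the ellipsoid.} The center is tracked with $M=D^{-1/2}$, where $D\succ0$ is learned from probes. A \emph{probe} at $(\theta,a,D)$ draws $v\sim\mathcal N(0,I_d)$ and a uniform $i\in\{0,\dots,J-1\}$, and sets $u=2^{-i}D^{-1/2}v$. It makes one release with matrix $e_1u^\top$ and reference point $a+2u/\|u\|^2$, where $e_1$ is the first basis vector, and returns
\[
H=\tfrac12\sigma J\,\mathbf 1\{\tilde\omega_1>0\}\,(vv^\top-I_d).
\]
Its second moment scales as $\sigma^2$, while that of $\tilde\omega\tilde\omega^\top$ scales as $\sigma^4$. Put
\[
\kappa=\Big(\frac{\gamma}{9S}\Big)^2,\qquad h=\Big(\frac{8\tau}{\gamma}\Big)^2,\qquad s=\sqrt{\nu/n},\qquad\beta=\frac1{8\sqrt{\nu n}},\qquad X_0=\frac s\kappa I_d .
\]
Probe number $t$ uses $D_t=X_t+hI_d$ and returns $H_t$. With $A_t=X_tD_t^{-1}$, we then set
\begin{align}
E_t=\beta\big(sI_d+A_t^{1/2}H_tA_t^{1/2}\big),\qquad X_{t+1}^{-1}=X_t^{-1/2}(I_d+E_t)^{-1}X_t^{-1/2}+\beta\kappa I_d.\label{eq:update}
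\end{align}
Measuring a second moment in the current metric in order to correct that metric is familiar from robust scatter estimation~\cite{maronna} and recursive private preconditioning~\cite{klsu}. The term $\beta\kappa I_d$ steers $X_t$ toward the shape $\Sigma^{1/2}$ identified in~\cite[Theorem 2]{geoclip}.

\begin{algorithm}[t]
\caption{Multilevel GeoClip (one attempt)}\label{alg}
\begin{algorithmic}[1]
\State $\theta\gets\theta_0$, $a\gets0$, $\rho\gets\sqrt{2L\Delta}$, $U_1,\dots,U_J\gets\{0\}$
\While{$\rho>4\tau$}
  \State $r\gets2\big(V+(\sqrt V+\rho)^2\big)^{1/2}$
  \State $a\gets$ estimate of $\E\tilde g$ at $(\theta,a,I_d/r)$ with accuracy $\rho/4$; then $\rho\gets\rho/2$
\EndWhile
\For{$2Q$ rounds}
  \State Make the next $n/(2Q)$ probes at $(\theta,a)$, updating by~\eqref{eq:update}
  \State Choose $D$ uniformly among the matrices $D_t$ used by these probes
  \State $\hat p\gets$ estimate of $\E\Tr H$ for a probe at $(\theta,a,D)$ with accuracy $10^{-4}$\label{l:p}
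  \State \textbf{if} $\hat p>2\cdot10^{-4}$ or $\Tr D>\Gamma$ \textbf{then} end the round\label{l:test}
  \State $a\gets$ estimate of $\E\tilde g$ at $(\theta,a,D^{-1/2})$\label{l:center}
  \State $\hat g\gets a+\sum_{j=1}^J(\text{estimate of }P_j\delta_j)$; choose a unit vector $v$ with $\ip v{\hat g}=\|\hat g\|$\label{l:dir}
  \State \textbf{if} the estimate of $\ip v{\mu_J}$ is at least $\alpha/2$ \textbf{then} $\theta\gets\theta-(\tau/L)v$; end the round\label{l:move}
  \For{$j=1,\dots,J$}\label{l:scan}
    \State $\hat\delta_j\gets$ estimate of $\delta_j$
    \State \textbf{if} $\|(I_d-P_j)\hat\delta_j\|>6\tau$ \textbf{then} $U_j\gets U_j+\R\hat\delta_j$; end the round
  \EndFor
  \State \Return $\theta$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Conclusions}

When one matrix dominates the gradient covariance, the clipping bias at every iterate is confined to the same ellipsoid. The directions in which it matters can be found once and then reused. This replaces the product $KdR$ by $Kd+KR+dR$, and each of the three terms is necessary up to the factors stated in Corollary~\ref{cor}.

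\paragraph{Limitations.} The lower bounds concern algorithms built from single-example releases, not all private algorithms. A gap of $K^\zeta$ remains in low dimension, and we do not claim that every term of~\eqref{eq:main} is tight when $V\ll S^2$. If a small gradient bound $G$ is known, DP-SGD with threshold $G$ uses $O(\sigma^2KdG^2/\alpha^2)$ releases, which can be fewer. Our constants are large, the algorithm stores $d\times d$ matrices, and we report no experiments.

\paragraph{Broader impact.} This work is theoretical. It concerns the accuracy obtainable under a given privacy guarantee and leaves that guarantee unchanged.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\mu=\nabla f(\theta)$. The set $\cE$ is symmetric and convex, has support function $u\mapsto\sqrt{u^\top\Sigma u}$, and is contained in $\sqrt V\,\Ball$.

\begin{lemma}[One release]\label{lem:bias}
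Let $M$ be invertible, $a-\mu\in\cE+\rho\Ball$, and $\Pr(\|M(g-a)\|>1)\le\pi$. Then
\[
\E\tilde g-\mu\in(\pi+\sqrt\pi)\cE+\pi\rho\Ball .
\]
Moreover, for any data, any $a$ and any orthogonal projection $P$, we have $\E\|P(\tilde g-a)\|^2\le2\sigma^2\Tr(P(M^\top M)^{-1})$.
\end{lemma}

\begin{proof}
Let $w=1/\max(1,\|M(g-a)\|)$. Then
\[
\E\tilde g-\mu=(1-\E w)(a-\mu)+\E[(w-1)(g-\mu)].
\]
Both $1-\E w$ and $\E(1-w)^2$ lie in $[0,\pi]$. By Cauchy--Schwarz, the last vector has inner product at most $\sqrt{\pi u^\top\Sigma u}$ with every $u$, so it lies in $\sqrt\pi\,\cE$. For the second claim, the clipped vector contributes at most $\|PM^{-1}\|_F^2$ and the noise contributes $\sigma^2\|PM^{-1}\|_F^2$.
\end{proof}

\begin{lemma}[One probe]\label{lem:probe}
A probe satisfies $H\succeq-\sqrt\nu I_d$, $\E H^2\preceq\nu I_d$ and $\E(\Tr H)^2\le\nu$. Let $\omega=D^{-1/2}(g-a)$. There is a function $w=w(\omega)\in[0,1]$ such that $\E H=\E[w^2\omega\omega^\top]$ and $\|w\omega\|\le1$. Furthermore,
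\begin{align}
\Pr(\|\omega\|>1)\le80\,\E\Tr H+\Pr(\|\omega\|>2^J).\label{eq:clipprob}
\end{align}
\end{lemma}

\begin{proof}
The first three claims follow from $vv^\top\succeq0$, $\E(vv^\top-I_d)^2=(d+1)I_d$ and $\E(\|v\|^2-d)^2=2d$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Since $\tilde\omega_1=\clip(2^{-i}\ip v\omega-2)+Z_1$, we have
\[
\sigma\Pr(\tilde\omega_1>0\mid\omega,v,i)=\phi(2^{-i}\ip v\omega),\qquad\phi(t)=\sigma\Phi\big(\clip(t-2)/\sigma\big).
\]
Because $\sigma\ge1$, the derivative $\phi'$ lies in $[0.24,0.4]$ on $(1,3)$. It vanishes outside $[1,3]$.

If $\omega=0$, then $\E[H\mid\omega]=0$. Otherwise let $\hat\omega=\omega/\|\omega\|$ and $z=\ip v{\hat\omega}$. Then $\E[vv^\top-I_d\mid\omega,z]=(z^2-1)\hat\omega\hat\omega^\top$. Hence $\E[H\mid\omega]=\Psi\hat\omega\hat\omega^\top$ with $\Psi=\frac12\sum_{i=0}^{J-1}\psi(2^{-i}\|\omega\|)$, where Gaussian integration by parts gives
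\[
\psi(x)=\E[\phi(xz)(z^2-1)]=x\int_{1/x}^{3/x}\phi'(xz)\,z\varphi(z)\,dz\ \ge0 .
\]
Using $z\varphi(z)=-\varphi'(z)$ and $\max_tt\varphi(t)\le1/4$, we get $\psi(x)\le0.4x\varphi(1/x)\le0.1x^2$. Using $\varphi\le0.4$, we get $\psi(x)\le0.64/x$. Summing geometric series yields $\Psi\le\min(1,\|\omega\|^2)$, so we may take $w=\sqrt\Psi/\|\omega\|$.

For $x\in[1,2]$ we have $\psi(x)\ge0.24(\varphi(1)-\varphi(3/2))>1/40$. Thus $\Psi\ge1/80$ whenever $1\le\|\omega\|\le2^J$. Since $\E\Tr H=\E\Psi$, this proves~\eqref{eq:clipprob}.
\end{proof}

Below, $\E_t$ denotes expectation conditional on everything before probe $t$.

\begin{lemma}[The learned ellipsoid]\label{lem:geo}
Run~\eqref{eq:update} with adaptively chosen $(\theta_t,a_t)$. Suppose that $a_t-\nabla f(\theta_t)\in\cE+4\tau\Ball$ before some stopping time, and set $H_t=0$ from that time on. Then
\[
\frac1n\sum_{t<n}\E\Tr H_t\le\gamma,\qquad\frac1n\sum_{t<n}\E\Tr D_t\le\frac\Gamma{100}.
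\]
\end{lemma}

\begin{proof}
Before the stopping time, take $w_t$ from Lemma~\ref{lem:probe} and write $a_t-\nabla f(\theta_t)=b_t-\xi_t$ with $b_t\in\cE$ and $\|\xi_t\|\le4\tau$. Put
\[
Y_t=w_t(g_t-\nabla f(\theta_t)-b_t),\qquad x_t=w_t(g_t-a_t)=Y_t+w_t\xi_t,\qquad q_t=D_t^{-1}x_t .
\]
From the stopping time on, let these vectors be zero. Since $b_tb_t^\top\preceq\Sigma$ and $D_t\succeq hI_d$,
\begin{align}
\E_tY_tY_t^\top\preceq2\Sigma,\qquad\|x_t-Y_t\|\le4\tau,\qquad\|q_t\|\le h^{-1/2},\qquad\E_t\Tr H_t=\E_t\ip{x_t}{q_t}.\label{eq:facts}
\end{align}
We use a bar for $\frac1n\sum_{t<n}\E$. For any square-integrable random vector $Y$,
\begin{align}
\Tr(\E YY^\top)^{1/2}=\max\{\E\ip YW:\ \E WW^\top\preceq I_d\}.\label{eq:dual}
\end{align}
Indeed, ``$\ge$'' is Cauchy--Schwarz in an eigenbasis of $\E YY^\top$, and equality holds for $W=(\E YY^\top)^{-1/2}Y$, with the inverse taken on the range. In particular, the left side is a norm of $Y$. Taking $t$ uniformly random lets us apply~\eqref{eq:dual} to barred averages.

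\emph{First claim.} Since $0\preceq A_t\preceq I_d$ and $s^2\le\nu$, Lemma~\ref{lem:probe} gives $E_t\succeq-I_d/8$ and $2\E_tE_t^2\preceq8\beta^2\nu I_d=\beta sI_d$. In particular, $X_t$ stays positive definite. The inequality $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$ now gives
\[
\E_t(I_d+E_t)^{-1}\preceq I_d-\beta A_t^{1/2}(\E_tH_t)A_t^{1/2}.
\]
The matrices $X_t,D_t,A_t$ commute, and $X_t^{-1/2}A_t^{1/2}=D_t^{-1/2}$. Therefore
\[
\E_tX_{t+1}^{-1}\preceq X_t^{-1}-\beta\,\E_tq_tq_t^\top+\beta\kappa I_d .
\]
Summing over $t$ and using $1/(\beta n)=8s$, we obtain $\overline{qq^\top}\preceq8sX_0^{-1}+\kappa I_d=9\kappa I_d$. By~\eqref{eq:facts} and~\eqref{eq:dual},
\[
\overline{\Tr H}\le\overline{\ip Yq}+4\tau/\sqrt h\le3\sqrt{2\kappa}\,S+\gamma/2\le\gamma .
\]

\emph{Second claim.} Let $X'=X_t^{1/2}(I_d+E_t)X_t^{1/2}$. The relation $X_{t+1}^{-1}=X'^{-1}+\beta\kappa I_d$ implies $X_{t+1}+\beta\kappa X_{t+1}^2\preceq X'$, as one checks on eigenvalues. Put $y_t=A_tx_t=x_t-hq_t$. Then
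\[
\E_t[X_{t+1}+\beta\kappa X_{t+1}^2]\preceq(1+\beta s)X_t+\beta\,\E_ty_ty_t^\top .
\]
Let $\lambda=s/\kappa$. Summing, dividing by $\beta\kappa n$ and adding $X_0^2/n$ gives
\[
\overline X^{\,2}\preceq\overline{X^2}\preceq9\lambda^2I_d+\lambda\overline X+\overline{yy^\top}/\kappa .
\]
Since $2\lambda\overline X\preceq\overline X^{\,2}+\lambda^2I_d$, it follows that $\overline X^{\,2}\preceq19\lambda^2I_d+2\,\overline{yy^\top}/\kappa$. Also $\|y_t-Y_t\|\le4\tau+\sqrt h\le12\tau/\gamma$. Taking traces of square roots and using the triangle inequality for~\eqref{eq:dual},
\[
\Tr\overline D\le dh+5d\lambda+\sqrt{2/\kappa}\,\big(\sqrt2S+12\sqrt d\,\tau/\gamma\big).
\]
The choice of $n$ ensures $dsS^2\le S^2+d\tau^2$. The three terms are therefore at most $64$, $405$ and $95$ times $\gamma^{-2}(S^2+d\tau^2)$, and their sum is at most $\Gamma/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
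Steps 1--4 consider an attempt for as long as all its estimates are accurate.

\emph{Step 1: the center.} We claim that every round starts with
\begin{align}
a-\mu\in\cE+4\tau\Ball.\label{eq:inv}
\end{align}
Smoothness gives $\|\nabla f(\theta_0)\|^2\le2L\Delta$, so initially $a-\mu\in\cE+\rho\Ball$. In the while loop, Markov's inequality bounds the clipping probability by $1/4$. By Lemma~\ref{lem:bias}, the new error lies in $\frac34\cE+\frac\rho2\Ball$. Hence~\eqref{eq:inv} holds when the loop ends.

Under~\eqref{eq:inv}, $\E\|g-a\|^2\le V+(\sqrt V+4\tau)^2\le5V$. If a round gets past line~\ref{l:test}, then by~\eqref{eq:clipprob} the clipping probability for $M=D^{-1/2}$ is at most
\[
80\cdot3\cdot10^{-4}+5V/(4^Jh)\le1/4 .
\]
By Lemma~\ref{lem:bias}, line~\ref{l:center} then yields $a-\mu\in\cE+2\tau\Ball$. A move changes $\mu$ by at most $\tau$, so~\eqref{eq:inv} is preserved.

After line~\ref{l:center}, the clipping probability at radius $r_j$ is at most $4^{-j-1}$. Lemma~\ref{lem:bias} gives $\mu_j-\mu\in2^{-j}\cE+2\tau\Ball$ for $j\ge1$, and this also holds for $j=0$. Thus
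\begin{align}
\delta_j\in3\cdot2^{-j}\cE+4\tau\Ball,\qquad\|\mu_J-\mu\|\le3\tau.\label{eq:levels}
\end{align}

\emph{Step 2: moves and enlargements.} If line~\ref{l:move} moves $\theta$, then $\ip v\mu\ge\alpha/2-4\tau$. By smoothness, $f$ decreases by at least $\frac\tau L(\frac\alpha2-\frac{9\tau}2)\ge\frac{\tau\alpha}{4L}$. Hence there are at most $256JK$ moves.

If $U_j$ is enlarged, let $u$ be the unit vector along $(I_d-P_j)\hat\delta_j$. Then $\ip u{\delta_j}>5\tau$, and~\eqref{eq:levels} gives $u^\top\Sigma u>4^j\tau^2/9$. For fixed $j$ these vectors are orthonormal, so the values $u^\top\Sigma u$ sum to at most $V$. Therefore
\begin{align}
\dim U_j\le\min\{d,\ 9V/(4^j\tau^2)\}.\label{eq:dim}
\end{align}
In total, at most $Q$ rounds get past line~\ref{l:test} without returning.

\emph{Step 3: a returned point is nearly stationary.} At a return, $\|(I_d-P_j)\delta_j\|\le7\tau$ for every $j$. Hence $\|\hat g-\mu_J\|\le8J\tau=\alpha/8$. Since no move was made,
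\[
\|\mu_J\|\le\ip v{\hat g}+\alpha/8\le\ip v{\mu_J}+\alpha/4\le3\alpha/4+\tau .
\]
By~\eqref{eq:levels}, $\|\mu\|\le13\alpha/16$, and so $\|\mu\|^2\le\frac23\alpha^2$.

\emph{Step 4: the number of releases.} We use the variance bounds of Lemmas~\ref{lem:bias} and~\ref{lem:probe}. In particular, estimating a rank-$k$ projection of $\mu_j$ or $\delta_j$ costs $O(\ell\sigma^2k4^jV/\tau^2)$ releases.
\begin{itemize}
\item The while loop has $O(\log(JK))$ iterations, each costing $O(\ell\sigma^2dV/\tau^2)$.
\item The updates~\eqref{eq:update} use $n\le2Q+\nu\min\{d,S^2/\tau^2\}^2$ probes.
\item In each round, line~\ref{l:p} costs $O(\ell\nu)$ and line~\ref{l:center} costs $O(\ell\sigma^2(d+S^2/\tau^2))$. By~\eqref{eq:dim} and $4^J\le4V/\tau^2$, lines~\ref{l:dir} and~\ref{l:move} cost $O(\ell\sigma^2JV^2/\tau^4)$.
\item A pass through the loop at line~\ref{l:scan} that ends at level $j$ costs $O(\ell\sigma^2d4^jV/\tau^2)$. By~\eqref{eq:dim}, at most $9V/(4^j\tau^2)$ passes end at level $j$, apart from the one that returns. All passes together cost $O(\ell\sigma^2JdV^2/\tau^4)$.
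\end{itemize}
There are $\tilde O(K+\min\{d,V/\alpha^2\})$ rounds. From $\alpha^2\le V$ and $S^2\le dV$ we have
\[
\min\{d,V/\alpha^2\}\,\big(d+S^2/\alpha^2+V^2/\alpha^4\big)\le3dV^2/\alpha^4 .
\]
The total is therefore of the order~\eqref{eq:main}. We take it as the budget of an attempt. Then $\ell$ attempts satisfy~\eqref{eq:main} on every dataset, and under Assumption~\ref{ass} an attempt with accurate estimates is never aborted.

\emph{Step 5: the probability of returning.} For the analysis, stop an attempt at its first inaccurate estimate or at its return. Continue~\eqref{eq:update} with $H_t=0$, and continue choosing $D$, through all $2Q$ rounds. By Step 1, Lemma~\ref{lem:geo} applies.

Call a round \emph{bad} if its chosen matrix $D_t$ has $\E_t\Tr H_t>10^{-4}$ or $\Tr D_t>\Gamma$. Both quantities are nonnegative, so by Markov's inequality the expected number of bad rounds is at most $2Q(0.01+0.01)$. Suppose that all estimates are accurate and the attempt does not return. By Step 2, at least $Q$ rounds end at line~\ref{l:test}, and each of these is bad. This event therefore has probability at most $1/25$.

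An attempt makes $O(JQ)$ estimates. So, except with probability $25^{-\ell}+O(\ell JQ)e^{-\ell}\le1/(3Q^2)$, all estimates in all attempts are accurate and some attempt returns. In that case Step 3 applies. In every case, $\|\nabla f(\hat\theta)\|\le\sqrt{2L\Delta}+2Q\tau\le Q\alpha$. Hence $\E\|\nabla f(\hat\theta)\|^2\le\frac23\alpha^2+\frac13\alpha^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Auxiliary symbols in this appendix are independent of those used for the algorithm. We take $\theta_0=0$. In each instance $1/p$ is an integer, $N$ is any multiple of it, and a fraction $p$ of the examples are \emph{special}. We use the cap bound~\cite[Lemma 2.2]{ball}: if $u$ is uniform on the unit sphere of a $k$-dimensional space containing $y$, and $0\le t<1$, then
\begin{align}
\Pr(\ip uy>t\|y\|)\le e^{-kt^2/2}.\label{eq:cap}
\end{align}

\begin{lemma}[One hidden direction]\label{lem:hidden}
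Let $u$ be uniform on the unit sphere of a known $k$-dimensional subspace. Suppose that the special examples share a loss determined by $u$, and the others share a loss that does not depend on $u$. If a vector $y$ in the subspace is computed from $n\le\sigma^2t^2k/(216p^2)$ releases, then $\Pr(\ip uy>t\|y\|)\le e^{-kt^2/8}$.
\end{lemma}

\begin{proof}
Let $P$ be the joint law of $u$, the algorithm's randomness and the releases. Let $P_0$ be this law when every example has the loss that does not depend on $u$. Given $u$ and the past, a release has law $(1-p)\mathcal N(m_0,\sigma^2I_d)+p\,\mathcal N(m_1,\sigma^2I_d)$ under $P$ and $\mathcal N(m_0,\sigma^2I_d)$ under $P_0$, where $\|m_0\|,\|m_1\|\le1$. Its likelihood ratio has conditional second moment
\[
1+p^2\big(e^{\|m_1-m_0\|^2/\sigma^2}-1\big)\le1+54p^2/\sigma^2 .
\]
Hence $\E_{P_0}(dP/dP_0)^2\le e^{54np^2/\sigma^2}\le e^{kt^2/4}$. Under $P_0$, the vector $y$ is independent of $u$. The claim follows from~\eqref{eq:cap} and Cauchy--Schwarz.
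\end{proof}

\paragraph{Part (a).} Let $u$ be uniform on the unit sphere of $\R^d$ and let $1/p=1+\lfloor V/(4\alpha^2)\rfloor$. Special examples have loss $\frac L2\|\theta\|^2-\frac{2\alpha}p\ip u\theta$, and the others have loss $\frac L2\|\theta\|^2$. The gap is $2\alpha^2/L\le\Delta$ and the covariance is at most $Vuu^\top$, so Assumption~\ref{ass} holds.

If $\ip u{\hat\theta}\le\|\hat\theta\|/2$, then $\|\nabla f(\hat\theta)\|^2=\|L\hat\theta-2\alpha u\|^2\ge3\alpha^2$. For $T\le\sigma^2d/(864p^2)$, Lemma~\ref{lem:hidden} shows that this has probability at least $1-e^{-d/32}\ge1/2$. The algorithm then fails for some $u$, which proves (a).

This instance has rank-one covariance, so it also proves (b)--(d) when $K$ is bounded by a constant (depending on $\zeta$ for (c) and (d)). From now on we assume that $K$ is large.

\paragraph{The hard function.} Fix integers $m\ge1$, $B\ge2$ and $k\ge2B$ with $mk\le d$. We use large absolute constants $C_0,C_1$ and a small one $c_0$, chosen in this order. Let $\delta=c_0$ if $m=1$ and $\delta=c_0/\sqrt B$ otherwise. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
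\[
q(z)=3z\,(1-\chi(z/\delta))\,\chi(z),\qquad Q(z)=\int_0^zq,\qquad b(z)=3\delta\int_0^z\chi\Big(\frac{s^2}{4\delta^2}\Big)ds .
\]
Then $q$ and $Q$ take values in $[0,6]$ and vanish on $(-\infty,\delta]$, and $q(1)=3$. Also $|q'|\le C$, $|q''|\le C/\delta$, $|b|\le9\delta^2$, $0\le b'\le3\delta$ and $|b''|\le C$. Checking the ranges $z<-2\delta$, $|z|\le2\delta$ and $2\delta<z\le1$ gives
\begin{align}
z-q(z)-b'(z)\le-\delta\qquad\text{for }z\le1.\label{eq:push}
\end{align}

Take the complete $B$-ary tree whose leaves have height $0$ and whose root has height $m$. The children $v1,\dots,vB$ of each internal node $v$ receive a uniformly random orthonormal family $u_{v1},\dots,u_{vB}\in\R^k$, independently for different $v$. With $\rho=C_0\sqrt B$ and $y\in\R^k$, put
\[
A_v(y)=\chi\Big(\frac{\|y\|^2}{\rho^2}\Big)\sum_{i=1}^BQ(\ip{u_{vi}}y),\qquad r_v(y)=y-\nabla A_v(y),\qquad\phi_v(y)=\chi(\|r_v(y)\|^2).
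\]
For $j\le3$, the $j$-th derivative of the cutoff in $A_v$ has norm at most $C\rho^{-j}$. Orthonormality and the product and chain rules therefore give
\begin{gather*}
|A_v|\le6B,\qquad\|\nabla A_v\|\le7\sqrt B,\qquad\|\nabla^2A_v\|\le C,\qquad\|\nabla^3A_v\|\le C/\delta,\\
\|\nabla\phi_v\|\le C_2,\qquad\|\nabla^2\phi_v\|\le C/\delta,
\end{gather*}
where $C_2\ge1$ does not depend on $C_1$ or $c_0$.

Let $O_v=\{y:\|r_v(y)\|<2\}$. On $O_v$ we have $\|y\|<\rho$, so $r_v(y)=y-\sum_iq(\ip{u_{vi}}y)u_{vi}$. Since $|1-q(1)|=2$, no $\ip{u_{vi}}y$ equals $1$ there. Thus
\[
i_v(y)=\min\{i:\ip{u_{vi}}y<1\}\qquad(\min\emptyset=\infty)
\]
is locally constant on the open set $O_v$, which contains the support of $\phi_v$.

For $x=(x_1,\dots,x_m)\in(\R^k)^m$, let $\ell_s=(C_1\sqrt B)^{s-1}$ and $y_s=x_s/\ell_s$. A non-root node $v$ of height $s$ has the \emph{hint} $h_v(x)=\ell_{s+1}^2\,b(\ip{u_v}{y_{s+1}})$, and $h_{\rm root}=0$. For a leaf, let $H_v=h_v$. For an internal node of height $s$, let
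\[
H_v=\ell_s^2A_v(y_s)+\phi_v(y_s)W_v,\qquad
W_v=\begin{cases}H_{vi}&\text{if }i=i_v(y_s)\le B,\\ h_v&\text{if }i_v(y_s)=\infty.\end{cases}
\]
Set $F=\frac12\|x\|^2-H_{\rm root}$, and let $F^\circ$ be the same function with the hints of all leaves replaced by zero. Both are smooth, and they remain so if some vectors $u_w$ are replaced by zero. One can think of the blocks as the digits of a counter, with the active hint advancing the next digit.

\paragraph{Size and smoothness.} For internal $v$ of height $s$, induction gives, wherever $y_s\in O_v$,
\begin{align}
|W_v|\le\ell_s^2/(4C_2),\qquad\|\nabla W_v\|\le\ell_s,\label{eq:W}
\end{align}
and hence $|H_v|\le7B\ell_s^2$ and $\|\nabla H_v\|\le9\sqrt B\,\ell_s$ everywhere. To verify~\eqref{eq:W}, note that the value and gradient norm of $W_v$ are at most
\begin{itemize}
\item $9\delta^2\ell_s^2$ and $3\delta\ell_s$ for a child that is a leaf;
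\item $7\ell_s^2/C_1^2$ and $9\ell_s/C_1$ for an internal child;
\item $9c_0^2C_1^2\ell_s^2$ and $3c_0C_1\ell_s$ for $h_v$, which is nonzero only if $m\ge2$.
\end{itemize}
The product rule now gives $\|\nabla^2H_v\|\le C/\delta+\|\nabla^2W_v\|$. Consequently,
\begin{align}
\|\nabla^2F\|\le L_0:=Cm/\delta,\qquad F(0)-\inf F\le14B\ell_m^2,\qquad\|\nabla(F-F^\circ)\|\le4\delta.\label{eq:size}
\end{align}
For the last bound, observe that $F^\circ-F$ is locally either zero or the product of one leaf hint with the $\phi_v(y_s)$ of its ancestors. Its gradient has norm at most $3\delta+9\delta^2C_2\sum_s\ell_s^{-1}$.

Call $x$ \emph{terminal} if $y_m\in O_{\rm root}$ and $i_{\rm root}(y_m)=\infty$.

\begin{lemma}[No early stationary points]\label{lem:grad}
If $x$ is not terminal, then $\|\nabla F(x)\|\ge\delta$.
\end{lemma}

\begin{proof}
Start at the root, and pass from a node $v$ of height $s$ to its child number $i_v(y_s)$ as long as $\|r_v(y_s)\|<1$ and $i_v(y_s)\le B$. Let $v$, of height $s$, be the last node reached. The functions $\phi$ of its proper ancestors equal $1$ near $x$.

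Suppose $v$ is internal and $\|r_v(y_s)\|\ge1$. Locally, $W_v$ depends on $x_s$ only through the hint of one child, multiplied by a factor in $[0,1]$. By~\eqref{eq:W},
\[
\|\nabla_{x_s}F\|=\big\|\ell_sr_v-\ell_s^{-1}W_v\nabla\phi_v-\phi_v\nabla_{x_s}W_v\big\|\ge\ell_s\big(1-\tfrac14-3\delta\big)\ge\delta .
\]
Otherwise $v$ is a leaf, or $\|r_v(y_s)\|<1$ and $i_v(y_s)=\infty$. It is not the root, because $x$ is not terminal. Near $x$, the difference $H_v-h_v$ does not depend on $x_{s+1}$. Since $v$ was selected by its parent, $z=\ip{u_v}{y_{s+1}}<1$. The derivative of $F$ along $u_v$ in block $s+1$ is $\ell_{s+1}(z-q(z)-b'(z))$, which is at most $-\delta$ by~\eqref{eq:push}.
\end{proof}

Order the non-root nodes in post-order, so that subtrees are listed from left to right and every node follows its descendants. For a leaf $v$, obtain $F_v$ from $F$ by setting $u_w=0$ for all $w>v$. Obtain $F_v^\circ$ from $F^\circ$ by setting $u_w=0$ for all $w\ge v$. Let $\Pi_v$ be the projection onto the orthogonal complement of the vectors of the left siblings of $v$. Say that $x$ \emph{touches} a node $w$ of height $s-1$ if $\|y_s\|\le2\rho$ and $\ip{u_w}{y_s}\ge\delta$.

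\begin{lemma}[Locality]\label{lem:local}
Let $v$ be a leaf, and suppose that $x$ touches no node $w>v$.
\begin{enumerate}
\item[(i)] If $x$ does not touch $v$, then $F=F_v$ and $F^\circ=F^\circ_v$ near $x$, and $x$ is not terminal.
\item[(ii)] If $m=1$ and $\ip{u_v}{y_1}\le\|\Pi_vy_1\|/8$, then $F=F_v$ near $x$, and $x$ is not terminal.
\end{enumerate}
\end{lemma}

\begin{proof}
Setting an untouched vector to zero changes no $A_w$ near $x$, because either its $Q$-term or the cutoff vanishes there. Hence it changes no $r_w$ or $\phi_w$. Nor does it change $i_w$ on $O_w$, where an untouched child has inner product below $\delta$. The recursion therefore follows the same path from the root before and after the change. This path either reaches a node $w$ with $y_s\notin O_w$, so that $\phi_w$ vanishes near $x$ and no hint contributes, or it ends with a single hint $h_w$. In the second case it remains to show that $w$ is not the root and that $w\le v$. This suffices for $F^\circ$ too, since $F^\circ$ does not contain $h_v$.

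For (i), the definition of the indices shows that $x$ touches all children of $w$, and all left siblings of $w$ and of its ancestors. All these nodes are therefore earlier than $v$. So $w$ is not the root, whose last child is the last node in the order. The predecessor of $w$, if there is one, is among these nodes. Hence $w\le v$.

For (ii), if $y_1\in O_{\rm root}$, then $\Pi_vy_1=\Pi_vr_{\rm root}(y_1)+q(\ip{u_v}{y_1})u_v$ has norm less than $8$. Thus $\ip{u_v}{y_1}<1$, and the root selects $v$ or an earlier leaf.
\end{proof}

\paragraph{Each leaf costs many releases.} Give special examples the loss $F^\circ+(F-F^\circ)/p$ and the others the loss $F^\circ$, so that the average loss is $F$. These losses ignore the remaining $d-mk$ coordinates. Let $t_0=\delta/(3\rho)$. Take $t=1/8$ if $m=p=1$, and $t=t_0$ otherwise. Assume that
\begin{align}
B^m\le K,\qquad 1/p\le2V/\alpha^2,\qquad k\ge k_0:=\lceil C\Lambda/t_0^2\rceil,\label{eq:cond}
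\end{align}
and let $n=\lfloor\sigma^2t^2k/(432p^2)\rfloor\ge1$. We claim that an algorithm with $B^mn$ releases outputs a non-terminal point with probability at least $1/2$.

Divide the releases into $B^m$ epochs of length $n$, one for each leaf in order. Count the output as one more query point of the last epoch. Consider a simulated run in which the epoch of $v$ uses $F_v,F_v^\circ$ in place of $F,F^\circ$. Call a query point of that epoch \emph{unsafe} if it touches a node $w>v$ or satisfies $\ip{u_v}{y_1}>t\|\Pi_vy_1\|$.

The simulated history before the epoch depends on the hidden vectors only through those preceding $v$. Given these vectors and that history, $F_v^\circ$ is known and $u_v$ is uniform on the sphere of a subspace of dimension at least $k/2$. By Lemma~\ref{lem:hidden}, each query point satisfies the second condition with probability at most $e^{-kt^2/16}$.

Similarly, given the vectors up to $v$ and the history through the epoch, each $u_w$ with $w>v$ is uniform on the sphere of a subspace of dimension at least $k/2$. Touching $w$ forces $\ip{u_w}{y_s}>t_0\|y_s\|$. By~\eqref{eq:cap}, applied to the projection of $y_s$ on that subspace, this has probability at most $e^{-kt_0^2/4}$.

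There are at most $2B^m$ nodes, and $t\ge t_0$. By~\eqref{eq:cond}, the probability that some query point is unsafe is at most
\[
2B^{2m}(n+1)\,e^{-kt_0^2/16}\le1/2 .
\]
When $t=t_0$, a safe point does not touch $v$, so Lemma~\ref{lem:local}(i) applies to it. When $m=p=1$, every example has loss $F$, and Lemma~\ref{lem:local}(ii) applies. Couple the simulated and true runs by using the same indices, noise and internal randomness. If all simulated query points are safe, the two runs coincide by induction, and the output is not terminal. This proves the claim.

\paragraph{Rescaling.} Let $\alpha_1=2\alpha/\delta$, and replace each loss $\mathcal L$ by
\[
\theta\mapsto\frac{\alpha_1^2L_0}L\,\mathcal L\Big(\frac{L\theta}{\alpha_1L_0}\Big).
\]
This multiplies gradients by $\alpha_1$. The claim above still holds, because the scaling can be absorbed into $(\theta,a,M)$. By~\eqref{eq:size}, the resulting $f$ is $L$-smooth, and its gap is at most $\Delta$ provided that $C_mB^m/\delta^3\le K$, where $C_m\ge1$ depends only on $m$. We take the largest such $B$. Then $B=\Theta(K)$ for $m=1$, and $B=\Theta_m(K^{1/(m+3/2)})$ for $m\ge2$.

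Again by~\eqref{eq:size}, each gradient covariance has rank at most one, is supported on the first $mk$ coordinates, and has trace at most $64\alpha^2(1/p-1)$. By Lemma~\ref{lem:grad}, a non-terminal output has $\|\nabla f\|\ge2\alpha$. An algorithm with $\E\|\nabla f(\hat\theta)\|^2\le\alpha^2$ on all these instances therefore needs
\begin{align}
T>B^mn\ge c\,\sigma^2B^mt^2k/p^2.\label{eq:chain}
\end{align}

\paragraph{Part (b).} Take $m=p=1$ and $k=d$. Then $\Sigma=0$ and $k_0\le CK\Lambda$, and~\eqref{eq:chain} gives $T\ge c\sigma^2Kd$.

\paragraph{Parts (c) and (d).} Take $m=\lceil10/\zeta\rceil$. Then $t=\Theta(1/B)$, $k_0=\Theta(B^2\Lambda)$ and $B^{m-8}\ge c_\zeta K^{1-\zeta}$. The hypothesis on $d$ ensures $mk_0\le d$, and~\eqref{eq:chain} becomes $T\ge c\sigma^2B^{m-2}k/p^2$. We make three choices, each satisfying~\eqref{eq:cond}.
\begin{itemize}
\item Let $k=\lfloor d/m\rfloor$ and $p=1$. Then $\Sigma=0$, and $T\ge c_\zeta\sigma^2K^{1-\zeta}d$.
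\item Let $k=k_0$ and $1/p=1+\lfloor V/(8\alpha mk)^2\rfloor$. Take $\Sigma$ to be $V/(mk)^2$ times the projection on the first $mk$ coordinates. It dominates every covariance, and it has $\Tr\Sigma\le V$ and $\Tr\Sigma^{1/2}=\sqrt V\le S$. We obtain
\[
T\ge c_\zeta\frac{\sigma^2B^{m-2}V^2}{\alpha^4k_0^3}\ge c_\zeta\frac{\sigma^2K^{1-\zeta}V^2}{\alpha^4\Lambda^3}.
\]
Together with the first choice, this proves (c).
\item Let $k=\lfloor d/m\rfloor$ and $1/p=1+\lfloor V/(64\alpha^2)\rfloor$. Every covariance has rank at most one and trace at most $V$, and $T\ge c_\zeta\sigma^2K^{1-\zeta}dV^2/\alpha^4$. This proves (d).\qed
\end{itemize}

\end{document}
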